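# The Secure Summation Capacity of Pure Stabilizer States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ parties share many copies of a known pure state and simultaneously publish one classical message each. The messages must reveal the sum of their private inputs and nothing more, even to prescribed coalitions that keep their quantum systems. We determine the optimal rate for every pure stabilizer state of prime-dimensional qudits and every family of coalitions. It is the smaller of the minimum entanglement entropy across a cut and a normalized quantum total correlation of the honest parties, and it is approached with zero error and perfect privacy. Without collusion, a network of Bell pairs therefore attains its edge connectivity, which can be almost twice its conference key capacity. For arbitrary pure states the same expression is an upper bound, and it is positive exactly when the capacity is. With faithfully executed interactive preprocessing and at most one colluder, the minimum cut is the capacity of all these stabilizer states and of all pure-loss optical networks without an energy constraint.

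## I. Introduction

Multipartite entanglement supplies two basic kinds of key. In a conference key, all parties hold the same string. In a zero-sum key, their strings are random subject only to adding up to zero. The second kind underlies quantum secret sharing [2]. It also lets the parties announce the sum of their inputs while hiding the inputs themselves [3]. Both kinds are usually obtained from Greenberger–Horne–Zeilinger (GHZ) states.

To compare such resources, Cerf, Massar and Schneider introduced secrecy monotones, among them the quantum total correlation $C_{\mathrm{er}}$ [4]. Wang and Wunder [1] argued from GHZ examples that $C_{\mathrm{er}}$ counts resources for secure distributed computing which classical total correlation misses. They measured these resources by the cost of generating a correlation. Their argument raises a question about yield: how much secure computation can a given state support, and does $C_{\mathrm{er}}$ determine it?

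For classical keys shared by groups of users, Zhao and Sun [5] found the optimal summation rate in the symmetric case and a feasibility criterion in general. Conference keys are better understood. Their classical capacity is known [6], and for pairwise keys it is a spanning-tree packing number [7], [8]. Conference keys from pairwise entanglement were bounded in [9], and Sun [10] showed that tree packing remains optimal for Bell pairs. The minimum cut entropy of a pure state is attainable when two parties distill entanglement with help from the others [11]. Yao and Jafar [12] determined summation capacities when the messages are quantum, so that transmitted qudits are the cost. We know of no capacity theorem for summation with classical messages from a general stabilizer state, or even from a general Bell-pair network.

In this paper we prove such a theorem for pure stabilizer states, with one simultaneous message per party and arbitrary coalitions. The capacity is determined by the minimum cut and by $C_{\mathrm{er}}$, which gives an exact form to the thesis of [1]. For arbitrary pure states we obtain a converse and an exact feasibility criterion. We then allow faithfully executed public discussion and solve the case of at most one colluder, for stabilizer states and for pure-loss networks.

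### A. Notations

Let $\mathcal M=\{1,\dots,m\}$ with $m\ge2$. Party $i$ holds a finite-dimensional system $A_i$. For $T\subseteq\mathcal M$, the joint system is $A_T$, its state is $\psi_T$, and its von Neumann entropy is $S(T)$. We use $S$ for classical entropies too. A *cut* is a set $T$ with $\emptyset\ne T\ne\mathcal M$. For a coalition $D$ we always write $H=\mathcal M\setminus D$ for the honest parties. Logarithms are binary. For a prime $p$, $\mathbb K$ is the algebraic closure of $\mathbb F_p$, and $\zeta=e^{2\pi i/p}$.

## II. Preliminaries

If every party measures its qubit of a GHZ state in the Hadamard basis, the outcomes $X_i$ are uniform subject to $\sum_iX_i=0$. Publishing $M_i=Y_i+X_i$ then reveals only the sum of the input bits $Y_i$.

Other states can be used directly. Place $m\ge3$ parties on a ring with one Bell pair per edge, and let each party measure its two qubits in the Bell basis. The outcomes lie in $\mathbb F_2^2$ and are uniform subject to summing to zero. This is entanglement swapping, which has long been used for secret sharing [13]. It gives two bits per copy, although the ring yields only $m/(m-1)$ GHZ states per copy [10].

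Two quantities will explain this example. The first is the minimum cut entropy
$$\lambda(\psi)=\min_{T\text{ a cut}}S(T).$$
The second is the quantum total correlation of a partition $\mathcal P$ of a set $H$,
$$C_{\mathrm{er}}(\mathcal P)=\sum_{T\in\mathcal P}S(T)-S(H).$$

We also recall the stabilizer formalism. Suppose party $i$ holds $n_i$ qudits of prime dimension $p$. Pauli operators $W(v)$ are indexed by $v\in V=\bigoplus_iV_i$, where $V_i=\mathbb F_p^{2n_i}$. They satisfy $W(v)W(w)=\zeta^{\omega(v,w)}W(w)W(v)$ for a symplectic form $\omega$ under which the $V_i$ are mutually orthogonal. A *stabilizer state* is a pure common eigenstate of the $W(v)$, $v\in L$, for a subspace $L=L^\perp$.

Let $\pi_T$ be the projection onto $V_T=\bigoplus_{i\in T}V_i$, and put $L_T=L\cap V_T$ and $n_T=\sum_{i\in T}n_i$. Then $\pi_TL$ is the orthogonal complement of $L_T$ in $V_T$, and [14]
$$s(T):=\frac{S(T)}{\log p}=n_T-\dim L_T=\dim\pi_TL-n_T.\tag{1}$$

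## III. A model for secure summation

We adapt the classical model of [5] to a shared quantum state. The state is known and its source is trusted.

**Definition 1 (Summation protocol).** Let the parties share $\rho^{\otimes n}$, and let $\mathbb G$ be a finite abelian group. On input $y_i\in\mathbb G$, party $i$ measures $A_i^n$ with a POVM that may depend on $y_i$, and publishes the outcome $M_i$. The rate is $\frac1n\log|\mathbb G|$.

**(Correctness)** The protocol is $\epsilon$-correct if some fixed function of $M_1,\dots,M_m$ equals $\sum_iy_i$ with probability at least $1-\epsilon$, for all inputs.

**(Privacy)** Let $\sigma^{y_H}$ be the state of $M_HA_D^n$ after the honest parties act. The protocol is $\epsilon$-private against $D$ if
$$\tfrac12\|\sigma^{y_H}-\sigma^{y'_H}\|_1\le\epsilon\quad\text{whenever}\quad\sum_{j\in H}y_j=\sum_{j\in H}y'_j .$$

Thus a coalition may ignore its prescribed measurements, read the honest messages, and then process all its systems jointly. The case $D=\emptyset$ describes an outside observer. If only one party should receive the sum, as in [1, Fig. 2], that party withholds its message.

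**Definition 2 (Secure summation capacity).** A *coalition family* $\mathcal D$ is a family of subsets of $\mathcal M$ of size at most $m-2$, with $\emptyset\in\mathcal D$. The capacity $R_\Sigma(\rho,\mathcal D)$ is the supremum of the limiting rates of protocols that are $\epsilon$-correct and $\epsilon$-private against every $D\in\mathcal D$, as $n\to\infty$ and $\epsilon\to0$.

We write $\mathcal D_t$ for the family of all sets of size at most $t$.

## IV. Overview of main results

For a pure state $\psi$, define
$$B(\psi,\mathcal D)=\min\left\{\lambda(\psi),\ \min_{D\in\mathcal D}\ \min_{\mathcal P}\frac{C_{\mathrm{er}}(\mathcal P)}{|\mathcal P|-1}\right\},\tag{2}$$
where $\mathcal P$ runs over the partitions of $\mathcal M\setminus D$ into at least two blocks.

**Theorem 1.** For every pure state and every coalition family, $R_\Sigma(\psi,\mathcal D)\le B(\psi,\mathcal D)$.

Our main result is that stabilizer states attain this bound.

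**Theorem 2.** For every pure stabilizer state of prime-dimensional qudits and every coalition family,
$$R_\Sigma(\psi,\mathcal D)=B(\psi,\mathcal D).$$
Every smaller rate is achieved with $\epsilon=0$ at a finite blocklength. Each party measures commuting Pauli operators on its own systems and publishes the sum of the outcome and its input.

Without collusion, $C_{\mathrm{er}}(\mathcal P)\ge|\mathcal P|\lambda(\psi)$, so the formula becomes
$$R_\Sigma(\psi,\mathcal D_0)=\lambda(\psi).$$

**Example 1.** In a connected graph state with one qubit per party and $m\ge3$, every cut has entropy at least one, and single parties have entropy one. Hence $R_\Sigma(\psi,\mathcal D_1)=1$. Against one colluder, every such state is as useful as a GHZ state. Larger coalitions distinguish them. The five-qubit cycle graph state has $S(T)=\min\{|T|,5-|T|\}$, so its capacity against two colluders is $1/2$.

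The difficulty in Theorem 2 is that privacy and measurability pull in different directions. Generic stabilizers give privacy, but their local factors do not commute and cannot be measured together. We construct two families of stabilizers such that each is generic and each commutes locally with the other. We then place them on several copies so that commutation within each family is automatic.

### A. Networks of entangled pairs

Let $G$ be a graph on $\mathcal M$ with edge weights $w_e\ge0$, and let $\lambda(G)$ be its minimum cut weight. Let $w(\mathcal P)$ be the weight of the edges joining different blocks of a vertex partition $\mathcal P$, and put
$$\tau(G)=\min_{|\mathcal P|\ge2}\frac{w(\mathcal P)}{|\mathcal P|-1}.$$
By the Nash-Williams–Tutte theorem, $\tau(G)$ is the fractional spanning-tree packing number; see [8].

**Corollary 1.** If each edge $e$ carries an independent bipartite pure state of entanglement entropy $w_e$, then
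$$R_\Sigma=\min\Big\{\lambda(G),\ 2\min_{D\in\mathcal D}\tau(G-D)\Big\}.$$
If each edge instead carries an independent classical secret key of entropy $w_e$, then $R_\Sigma\le\min_{D\in\mathcal D}\tau(G-D)$.

On the complete graph with unit weights and $1\le t\le m-2$ colluders, Bell pairs give the rate $m-t$. This is exactly twice the optimal rate $(m-t)/2$ for secret bits [5]. Without collusion, on the unit ring and the unit complete graph, the summation capacity $\lambda(G)$ exceeds the conference key capacity $\tau(G)$ of [10] by the factor $2-2/m$. Distilling GHZ states first can therefore lose almost half the rate.

### B. Extension to arbitrary pure states

Beyond stabilizer states, (2) still decides whether secure summation is possible.

**Theorem 3.** For every pure state $\psi$ and coalition family $\mathcal D$, the following are equivalent:

1. $R_\Sigma(\psi,\mathcal D)>0$.
2. $B(\psi,\mathcal D)>0$.
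3. For no $D\in\mathcal D$ is $\psi_H$ a product across a bipartition of $H$.

When these hold, a positive rate is achieved by local swap tests on pairs of copies, followed by linear hashing.

For example, every two parties of a W state are correlated. The W state therefore has positive capacity against $m-2$ colluders, with no communication before the summation messages.

### C. Public discussion and lossy networks

Now allow helper nodes, which hold parts of the state but have no inputs. Before the inputs arrive, all nodes faithfully execute a protocol of local operations and classical communication (LOCC). The $m$ users then run a summation protocol. The adversary sees the LOCC transcript, the honest messages, and all systems left with its coalition. We call the optimal rate per initial copy the *assisted capacity*. A set of nodes is *separating* if it contains some but not all users.

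**Theorem 4.** Let users and helpers share a pure stabilizer state of prime-dimensional qudits, and let every coalition in $\mathcal D$ consist of at most one user. The assisted capacity is $\min S(T)$, taken over all separating sets $T$.

**Corollary 2.** Let the nodes instead be joined by pure-loss bosonic channels of transmissivities $\eta_e<1$, with no energy constraint. Each channel is used once per network use, adaptive LOCC is free and faithfully executed, and the adversary also holds the channel environments. For coalitions of at most one user, the assisted capacity per network use is
$$\min_{T\text{ separating}}\ \sum_{e\text{ crossing }T}-\log(1-\eta_e).$$

We do not determine whether (2) is attained by all pure states. We also leave open the capacity of general mixed states and the assisted capacity against larger coalitions.

## V. Proofs

### A. The converse

Fix a partition $\mathcal P=\{T_1,\dots,T_k\}$ of $H$. For systems $Z_T$ and $Q$, the conditional dual total correlation is
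$$\begin{aligned}J(Z|Q)&=S(Z_H|Q)-\sum_{T\in\mathcal P}S(Z_T|Z_{H\setminus T}Q)\\&=\sum_{l<k}I(Z_{T_l};Z_{T_{l+1}}\cdots Z_{T_k}|Z_{T_1}\cdots Z_{T_{l-1}}Q).\end{aligned}$$
Any block may be listed last, so data processing shows that $J$ cannot increase under a channel on one block. This monotonicity, and the duality with total correlation used below, are known [4], [15].

**Lemma 1.** For every state $\rho$, pure or mixed, every $D\in\mathcal D$, and every partition $\mathcal P$ of $H$ with at least two blocks,
$$(|\mathcal P|-1)\,R_\Sigma(\rho,\mathcal D)\le J(A|A_D).$$

*Proof.* Give the honest parties independent uniform inputs $Y_j$. Put $\kappa=\log|\mathbb G|$, $Q=A_D^n$, $Z_T=Y_TM_T$ and $\delta=2\epsilon m\kappa+2$.

By privacy, $Y_HM_HQ$ is within trace distance $\epsilon$ of a state in which $M_HQ$ depends on $Y_H$ only through its sum. At trace distance $\epsilon$, the conditional entropies of a $d$-dimensional system differ by at most $2\epsilon\log d+2$ [16]. Hence
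$$S(Y_H|M_HQ)\ge(|H|-1)\kappa-\delta .$$
From $M_HQ$ one can generate the remaining messages with zero inputs and decode $\sum_{j\in H}Y_j$. Fano's inequality gives
$$S(Y_T|Y_{H\setminus T}M_HQ)\le(|T|-1)\kappa+\delta .$$
The chain rule and strong subadditivity give
$$J(Z|Q)-J(Y|M_HQ)=S(M_H|Q)-\sum_{T\in\mathcal P}S(M_T|Z_{H\setminus T}Q)\ge0 .$$
Combining these,
$$(|\mathcal P|-1)\kappa-(m+1)\delta\le J(Z|Q).\tag{3}$$
Each $Z_T$ is the output of a channel on $A_T^n$, so $J(Z|Q)\le nJ(A|A_D)$. Divide by $n$ and take the limit. ∎

*Proof of Theorem 1.* For a pure state, $S(A_H|A_D)=-S(H)$ and $S(A_T|A_{H\setminus T}A_D)=-S(T)$. Thus $J(A|A_D)=C_{\mathrm{er}}(\mathcal P)$, and Lemma 1 gives the partition bounds.

For the cut bound, use (3) with $D=\emptyset$ and $\mathcal P=\{T,T^c\}$. Since $Z_T$ is classical,
$$J(Z)=I(Z_T;Z_{T^c})\le I(Z_T;A^n_{T^c})\le nS(T).\qquad∎$$

### B. From linear maps to measurements

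We work over $\mathbb F=\mathbb F_p$ or an extension field. We keep the symbols $L,V,\omega$ after extending scalars, which does not change the dimensions in (1).

**Definition 3.** A linear map $\alpha:\mathbb F^r\to L$ is *$D$-private* if, for all vectors $a_j\in\mathbb F^r$ indexed by $j\in H$,
$$\sum_{j\in H}\pi_j\alpha a_j\in\pi_HL\quad\Longrightarrow\quad\text{all the }a_j\text{ are equal}.$$
Two maps $\alpha,\beta$ *commute locally* if $\omega(\pi_i\alpha a,\pi_i\beta b)=0$ for all $i,a,b$.

**Lemma 2.** Suppose $\gamma:\mathbb F_p^k\to L$ commutes locally with itself and is $D$-private for every $D\in\mathcal D$. Then one copy of $\psi$ supports summation over $\mathbb F_p^k$ with $\epsilon=0$.

*Proof.* Let $e_1,\dots,e_k$ be the standard basis. Choose operators $W_{i,l}$ on $A_i$, proportional to $W(\pi_i\gamma e_l)$, with $W_{i,l}^p=1$. The product $\bigotimes_iW_{i,l}$ has $|\psi\rangle$ as an eigenvector. After multiplying $W_{1,l}$ by a power of $\zeta$, the eigenvalue is one.

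Party $i$ measures the commuting operators $W_{i,1},\dots,W_{i,k}$, obtains eigenvalues $\zeta^{X_{i,l}}$, and publishes $y_i+X_i$. Since $\sum_iX_i=0$, the protocol is correct.

Let $\sigma(x_H)$ be the unnormalized state of $A_D$ for the honest outcomes $x_H$. Up to a phase, its Fourier coefficient at $(a_j)_{j\in H}$ is
$$\operatorname{tr}_H[W(w)\psi],\qquad w=\sum_{j\in H}\pi_j\gamma a_j .$$
If the $a_j$ are not all equal, then $w\notin\pi_HL$, so $\omega(u,w)\ne0$ for some $u\in L_H$. Conjugation by $W(u)$ acts only on $A_H$, fixes $\psi$, and multiplies $W(w)$ by a nontrivial phase. The coefficient therefore vanishes.

It follows that $\sigma(x_H)$ depends only on $\sum_jx_j$. The adversary's state $\sum_{z}|z\rangle\langle z|\otimes\sigma(z-y_H)$ then depends only on $\sum_jy_j$. ∎

### C. Generic maps are private

We first ignore commutation. The next lemma is a dual form of the communication-for-omniscience argument [6], [17].

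We use Rado's theorem in the following form [18]. Given subspaces $E_1,\dots,E_N$ of a finite-dimensional space over $\mathbb K$, generic vectors $e_t\in E_t$ span a space of dimension
$$\min_{I\subseteq\{1,\dots,N\}}\Big(\dim\sum_{t\in I}E_t+N-|I|\Big).$$

**Lemma 3.** Let $r$ be a positive integer such that
$$r(|\mathcal P|-1)\le\sum_{T\in\mathcal P}s(T)-s(H)\tag{4}$$
for every partition $\mathcal P$ of $H$. Then the $D$-private maps form a nonempty Zariski-open subset of $\operatorname{Hom}(\mathbb K^r,L)$.

*Proof.* The case $|H|=1$ is trivial. The linear map
$$(a_j)\longmapsto\sum_{j\in H}\pi_j\alpha a_j\bmod\pi_HL$$
kills constant tuples. Privacy says that it has the largest possible rank, $(|H|-1)r$, and this is an open condition. It remains to find one private map.

Put $C=\pi_HL$, $h(T)=\dim\pi_TC$, and $f(T)=h(T)-r$. The function $h$ is increasing and submodular. By (1) and (4), $\sum_{T\in\mathcal P}f(T)\ge f(H)$ for every partition.

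Write $x(T)=\sum_{j\in T}x_j$. Choose $x\in\mathbb Z^H$ maximizing $x(H)$ subject to $x(T)\le f(T)$ for all nonempty $T\subseteq H$. Every $j$ lies in a set whose constraint is tight. By submodularity, the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $H$, which gives $x(H)=f(H)$. Also $x_j\ge f(H)-f(H\setminus\{j\})\ge0$.

Choose generic linear maps $\ell_j:V_j\to\mathbb K^{x_j}$ and set
$$K=\{c\in C:\ell_j\pi_jc=0\text{ for all }j\in H\}.$$
Then $\dim K\ge h(H)-x(H)=r$.

We claim that each $\pi_j$ is injective on $K$. Let $E_i\subseteq C^*$ consist of the functionals that factor through $\pi_i$, so that $\dim\sum_{i\in T}E_i=h(T)$. Apply Rado's theorem in $C^*/E_j$, with $x_i$ copies of the image of $E_i$ for each $i\ne j$. The coordinates of the maps $\ell_i\pi_i$ span a space of dimension at least
$$\min_{j\in T\subseteq H}\big[h(T)-h(\{j\})+x(H\setminus T)\big]\ge r+x(H)-h(\{j\})=\dim C^*/E_j .$$
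Together with $E_j$ they span $C^*$, which proves the claim.

Finally, choose $\alpha$ so that $\pi_H\alpha$ is an injection into $K$. If $c=\sum_j\pi_j\alpha a_j$ lies in $C$, then it lies in $K$. For each $j$, the vectors $c$ and $\pi_H\alpha a_j$ of $K$ agree under $\pi_j$, so they are equal. Hence all the $a_j$ coincide. ∎

### D. Trimming a stabilizer state

The next step is a stabilizer analogue of splitting off edges in a graph, and of the measurements used in [11].

Suppose party $i$ measures $W(v)$ for a nonzero $v\in V_i$ and removes the measured qudit. The result is a stabilizer state on $V'=v^\perp/\langle v\rangle$, whose subspace $L'$ is the image of $L\cap v^\perp$. For $T\not\ni i$ we have $L'_T=V_T\cap(L+\langle v\rangle)$. By (1), $s(T)$ therefore falls by at most one, and it is unchanged unless $v\in\pi_i(L_{T\cup\{i\}})$. The codimension of this last subspace in $V_i$ is
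$$2n_i-\dim L_{T\cup\{i\}}+\dim L_T=n_i+s(T\cup\{i\})-s(T).\tag{5}$$

**Lemma 4.** Let $r\ge m$ be an integer with $s(T)\ge r$ for every cut. Measurements of this kind, over $\mathbb F_p$, reduce every $n_i$ to $r$ while keeping $s(T)\ge r$ for every cut.

*Proof.* Always $n_i\ge s(\{i\})\ge r$. Suppose $n_i>r$. Complementary cuts have equal entropy, so it suffices to protect the cuts $T\not\ni i$ with $s(T)=r$.

By (5), such a cut forbids a subspace of codimension at least one if $T=\mathcal M\setminus\{i\}$, and at least $n_i\ge m+1$ otherwise. These subspaces and the zero vector cover a fraction at most
$$p^{-1}+2^{m-1}p^{-m-1}+p^{-2n_i}<1$$
of $V_i$. Choose $v$ outside them and repeat. ∎

### E. Private maps that commute locally

For $\alpha:\mathbb K^r\to L$, define
$$U_\alpha=\sum_i\pi_i(\operatorname{im}\alpha),\qquad N_\alpha=(L+U_\alpha)^\perp=L\cap U_\alpha^\perp .$$
A map $\beta$ commutes locally with $\alpha$ exactly when $\operatorname{im}\beta\subseteq N_\alpha$. Since $\dim V=2\dim L$, the rank criterion in the proof of Lemma 3 shows that
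$$\dim N_\alpha\ge\dim L-(m-1)r,\quad\text{with equality iff }\alpha\text{ is }\emptyset\text{-private}.\tag{6}$$

The following lemma is where the minimum cut enters.

**Lemma 5.** Let $r\ge m$ be an integer with $s(T)\ge r$ for every cut. There are $\emptyset$-private maps $\alpha,\beta:\mathbb K^r\to L$ that commute locally.

*Proof.* Such a pair lifts through each step of Lemma 4. Indeed, choose any linear lifts along the surjection $L\cap v^\perp\to L'$. The quotient map $v^\perp\to V'$ preserves $\omega$ and commutes with every $\pi_j$, so the lifts commute locally. A relation $\sum_j\pi_j\alpha a_j\in L$ descends to the same relation in $L'$, so the lifts are $\emptyset$-private.

We may therefore assume that $n_i=r$ for all $i$. Then
$$\dim L=mr,\qquad s(\{i\})=r,\qquad L\cap V_i=0 .$$
Condition (4) holds for $D=\emptyset$ and for every $D=\{i\}$, because every cut has $s(T)\ge r$ and $s(H)\le r$. By Lemma 3, one map $\alpha$ is private for all these $D$. By (6), $\dim N_\alpha=r$. Let $\beta$ be an isomorphism from $\mathbb K^r$ onto $N_\alpha$. We must show that $\beta$ is $\emptyset$-private.

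Take $w\in N_\beta$ and fix $i$. For every $b$,
$$\omega(\pi_iw,\beta b)=\omega(w,\pi_i\beta b)=0 .$$
Thus $\pi_iw\in N_\alpha^\perp=L+U_\alpha$, and we can write
$$\pi_iw=u+\sum_{j\in\mathcal M}\pi_j\alpha a_j,\qquad u\in L .$$
Project onto the parties other than $i$. Since $\alpha$ is $\{i\}$-private, the $a_j$ with $j\ne i$ have a common value $a$. Consequently
$$\pi_iw-\pi_i\alpha(a_i-a)=u+\alpha a\in L\cap V_i=0 .$$
So $\pi_iw\in U_\alpha$ for every $i$, and $w\in L\cap U_\alpha$. Since $\alpha$ is $\emptyset$-private, $L\cap U_\alpha=\operatorname{im}\alpha$. Hence $\dim N_\beta\le r$, and (6) completes the proof. ∎

We now deform this one pair so that it handles all coalitions at once.

**Lemma 6.** Suppose in addition that (4) holds for every $D\in\mathcal D$. Then $\alpha$ and $\beta$ can both be chosen $D$-private for every $D\in\mathcal D$.

*Proof.* Let $\mathcal U$ be the set of $\emptyset$-private maps, and let $\mathcal U'\subseteq\mathcal U$ be the set of maps private for all $D\in\mathcal D$. By Lemma 3, both are nonempty open subsets of an affine space. Consider
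$$\mathcal Z_0=\{(\alpha,\beta):\alpha\in\mathcal U,\ \operatorname{im}\beta\subseteq N_\alpha\}.$$
The conditions on $\beta$ are linear, and by (6) they have constant rank as $\alpha$ varies in $\mathcal U$. Thus $\mathcal Z_0$ is a vector bundle over $\mathcal U$, and it is irreducible.

Its open subset $\mathcal Z=\mathcal Z_0\cap(\mathcal U\times\mathcal U)$ is nonempty by Lemma 5, and hence irreducible. Local commutation is a symmetric relation, so exchanging $\alpha$ and $\beta$ preserves $\mathcal Z$.

The condition $\alpha\in\mathcal U'$ defines a nonempty open subset of $\mathcal Z_0$, as one sees by taking $\beta=0$. It therefore defines a nonempty open subset of $\mathcal Z$. By symmetry, so does the condition $\beta\in\mathcal U'$. These two subsets intersect because $\mathcal Z$ is irreducible. ∎

### F. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Theorem 1, only achievability remains, and we may assume $B>0$. The number $B/\log p$ is rational, and $B$ scales linearly under tensor powers. Replacing $\psi$ by a tensor power, we may assume that $r=B/\log p$ is an integer at least $m$.

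Take $\alpha,\beta$ from Lemma 6. Their entries lie in a finite field $\mathbb F_q$ with $q=p^d$, where $d$ may be taken arbitrarily large. We regard them as maps $\mathbb F_q^r\to L\otimes\mathbb F_q$, with $L$ again over $\mathbb F_p$. We combine them in the manner of the Calderbank–Shor–Steane construction [19].

The dot product on $\mathbb F_p^{2d+1}$ has two totally isotropic subspaces of dimension $d$ that are in perfect pairing. For odd $p$, this holds because a nondegenerate form of dimension $2d+1$ over $\mathbb F_p$ has Witt index $d$. For $p=2$, take a symplectic basis of the even-weight vectors. Hence there are $\mathbb F_p$-linear maps $\iota_1,\iota_2:\mathbb F_q\to\mathbb F_p^{2d+1}$ with
$$\iota_1x\cdot\iota_1y=\iota_2x\cdot\iota_2y=0,\qquad \iota_1x\cdot\iota_2y=\operatorname{Tr}_{\mathbb F_q/\mathbb F_p}(xy).$$
The map $\iota(x,y)=\iota_1x+\iota_2y$ is injective because the trace pairing is nondegenerate.

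The state $\psi^{\otimes(2d+1)}$ has stabilizer subspace $L\otimes\mathbb F_p^{2d+1}$, and its symplectic form is $\omega$ tensored with the dot product. On $\mathbb F_q^r\oplus\mathbb F_q^r\cong\mathbb F_p^{2dr}$, define
$$\gamma(a,b)=(1\otimes\iota_1)\alpha a+(1\otimes\iota_2)\beta b .$$
The symplectic product of $\pi_i\gamma(a,b)$ and $\pi_i\gamma(a',b')$ is
$$\operatorname{Tr}\omega(\pi_i\alpha a,\pi_i\beta b')+\operatorname{Tr}\omega(\pi_i\beta b,\pi_i\alpha a')=0 .$$
Thus $\gamma$ commutes locally with itself.

Suppose $\sum_{j\in H}\pi_j\gamma(a_j,b_j)\in\pi_HL\otimes\mathbb F_p^{2d+1}$ for some $D\in\mathcal D$. Apply a left inverse of $\iota$ to the second tensor factor. This shows that both $\sum_j\pi_j\alpha a_j$ and $\sum_j\pi_j\beta b_j$ lie in $\pi_HL\otimes\mathbb F_q$. So all the $a_j$ agree and all the $b_j$ agree, and $\gamma$ is $D$-private.

Lemma 2 now gives a protocol with $\epsilon=0$ and rate $\frac{2d}{2d+1}B$. Let $d\to\infty$. ∎

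*Proof of Corollary 1.* Here $S(T)$ is the weight of the edges leaving $T$. In $C_{\mathrm{er}}(\mathcal P)$, edges from $H$ to $D$ cancel and edges between blocks count twice. Thus $C_{\mathrm{er}}(\mathcal P)=2w(\mathcal P)$, and the stated formula equals $B$. Theorems 1 and 2 settle the case in which each edge consists of Bell pairs.

For general pure states on the edges, we use entanglement concentration [20]. Local isometries turn $n$ copies of an edge state into Bell pairs at any rate below $w_e$, tensored with an unused remainder, up to vanishing trace distance. No communication is needed. Apply Theorem 2 at rational rates approaching the $w_e$, and use continuity of the formula.

For classical keys, $S(A_H|A_D)$ is the weight inside $H$, and $S(A_T|A_{H\setminus T}A_D)$ is the weight inside $T$. Hence $J(A|A_D)=w(\mathcal P)$, and Lemma 1 applies. ∎

### G. Proof of Theorem 3

Theorem 1 gives (1)⇒(2). Partitions into two blocks give (2)⇒(3). Assume (3). We combine parallel swap tests [21] with the standard norm estimate for privacy amplification [22].

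Let $F_T$ swap the two copies of $A_T$. For $D\in\mathcal D$ and $T\subseteq H$, put $\varrho=\psi_H^{\otimes2}$ and
$$b_D(T)=\operatorname{tr}\big[\sqrt\varrho\,F_T\sqrt\varrho\,F_T\big]\in[0,1].$$
By the Cauchy–Schwarz inequality, $b_D(T)=1$ forces $F_T\varrho F_T=\varrho$. Tracing out the second copy then gives $\psi_H=\psi_T\otimes\psi_{H\setminus T}$. Hence the maximum $b$ of $b_D(T)$ over $D\in\mathcal D$ and $\emptyset\ne T\subsetneq H$ is less than one.

Divide $2n$ copies into pairs. Party $i$ measures $F_{\{i\}}$ on each pair and records the signs as $O_i\in\mathbb F_2^n$. Since $F_{\mathcal M}$ fixes $|\psi\rangle^{\otimes2}$, we have $\sum_iO_i=0$. Let $\Gamma$ be a uniformly random binary $k\times n$ matrix with columns $g_t$. Party $i$ publishes $y_i+X_i$, where $X_i=\Gamma O_i$. The sum is always correct.

Fix $D\in\mathcal D$ and $j_0\in H$, and put $H'=H\setminus\{j_0\}$ and $\theta=\psi_D^{\otimes2n}$. Let $\Delta$ be the difference between the state of $X_{H'}A_D^{2n}$ and the product of the uniform distribution with $\theta$. At a nonzero tuple $a=(a_j)_{j\in H'}$, its Fourier coefficient is
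$$\hat\sigma(a)=\bigotimes_{t=1}^n\operatorname{tr}_H\big[F_{T_t}\psi^{\otimes2}\big],\qquad T_t=\{j\in H':a_j\cdot g_t=1\}.$$
Hölder's inequality and Parseval's identity give
$$\|\Delta\|_1^2\le\sum_{a\ne0}\big\|\theta^{-1/4}\hat\sigma(a)\theta^{-1/4}\big\|_2^2=\sum_{a\ne0}\prod_{t=1}^nb_D(T_t),$$
with inverses taken on the support. For the last equality, write $|\psi\rangle^{\otimes2}=\sum_u\sqrt{\mu_u}|u\rangle_H|u\rangle_D$ in Schmidt form. The factor for pair $t$ is then
$$\sum_{u,v}\sqrt{\mu_u\mu_v}\,|\langle u|F_{T_t}|v\rangle|^2=b_D(T_t).$$

For fixed $a\ne0$, the sets $T_t$ are independent proper subsets of $H$, each nonempty with probability at least $1/2$. Therefore
$$\mathbb E\|\Delta\|_1^2\le2^{k(m-1)}\Big(\frac{1+b}2\Big)^n .$$
Let $k/n$ tend to a positive number below $\frac1{m-1}\log\frac2{1+b}$. Summing over $D$ shows that some sequence of matrices $\Gamma$ makes $\|\Delta\|_1\to0$ for all $D\in\mathcal D$ simultaneously.

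It remains to restore $X_{j_0}$. The value $\sum_{i\in D}X_i$ can be measured projectively on $A_D^{2n}$. It is determined by $X_H$, so this measurement does not disturb the states conditioned on $X_H$. Measuring it and adding $\sum_{j\in H'}X_j$ therefore recovers the true state of $X_HA_D^{2n}$ from that of $X_{H'}A_D^{2n}$.

Applied to the product state, the same channel gives a state whose blocks $\sigma(x_H)$ depend only on $\sum_jx_j$. As in Lemma 2, that state gives perfect privacy. The true state is within $\|\Delta\|_1$ of it in trace norm, so the privacy error vanishes. ∎

### H. Proofs of Theorem 4 and Corollary 2

*Converse.* Fix a separating set $T$ and users $j\in T$, $j'\notin T$. Give these two users independent uniform inputs, and give all other users input zero. User $j'$ recovers $Y_j$ from the sum. By privacy for $D=\emptyset$, the adversary's view is close to one that depends only on $Y_j+Y_{j'}$, which is independent of $Y_j$. A summation protocol thus gives the two sides of $T$ a secret key at the same rate.

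For a pure state, the secret key rate under LOCC is at most $S(T)$ [23]. For a pure-loss network with adaptive LOCC, it is at most the sum of $-\log(1-\eta_e)$ over the channels crossing $T$ [25]. This proves both converses.

*Achievability in Theorem 4.* Let there be $\nu$ nodes, take $n$ copies of the state, and let $r_0$ be the minimum of $s(T)$ over separating sets for these $n$ copies.

Suppose a helper $i$ holds more than $\nu$ qudits. If $T\not\ni i$ is separating, so is $T\cup\{i\}$. By (5), each such $T$ with $s(T)=r_0$ forbids a subspace of codimension greater than $\nu$. There are at most $2^{\nu-1}$ of these subspaces, so the helper can measure one qudit without lowering the minimum.

Continue until every helper holds at most $\nu$ qudits, and then measure those arbitrarily. Each of these last measurements lowers the minimum by at most one. The users are left with a pure stabilizer state whose cuts satisfy $s(T)\ge r:=r_0-\nu^2$.

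If the claimed capacity is positive, then $r\ge m$ for large $n$, and Lemma 4 reduces each user to $r$ qudits. All outcomes are announced, and local Pauli corrections give a fixed stabilizer state $\psi'$. Its cuts satisfy $s(T)\ge r$, with equality for single users. Hence $B(\psi',\mathcal D)=r\log p$.

Repeat this preprocessing on independent blocks and apply Theorem 2. The resulting rate approaches $(r_0-\nu^2)(\log p)/n$, which tends to the claimed value.

*Achievability in Corollary 2.* With LOCC, a pure-loss channel yields Bell pairs at every rate below $-\log(1-\eta_e)$, with vanishing error [24]. Since Bell pairs are pure, they are asymptotically decoupled from everything the adversary holds. Distill them at rational rates approaching these values and apply Theorem 4. ∎
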